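# Hitting-Time Lower Bounds for the Surplus-Based Inner Loop of ADMM over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how fast the nonnegative-surplus averaging loop of surplus-based ADMM can be on a fixed network of $N$ agents. On every strongly connected digraph, and for all admissible weights and gains, some input requires at least $\frac12\sqrt{N-1}$ rounds to halve the error. This order is attained on the complete graph if the gains may depend on the global state. For constant gains that are small relative to the inverse mixing time, the halving time is of order $H+1/\varepsilon$, up to a factor that measures imbalance. Here $H\ge (N-1)/2$ is the maximal hitting time and $\varepsilon$ is the largest gain. For a common symmetric positive semidefinite weight matrix and a common gain of at most $1/4$, the worst-case convergence factor is determined exactly. In these two regimes, with bounded imbalance, the loop needs $\Omega(N)$ rounds even on expanders, where push-sum needs $O(\log N)$.

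## I. INTRODUCTION

Distributed versions of the Alternating Direction Method of Multipliers (ADMM) often replace a central averaging step by a consensus protocol. On undirected graphs, one communication round per iteration suffices for constraint-coupled problems [4]. On digraphs, an inner loop is commonly used, such as push-sum [5] or finite-time ratio consensus [6]. The communication cost then depends on the length of that loop.

Ji, Wen, and Yang [1] proposed an ADMM for coupled constraints whose inner loop is the surplus algorithm of Cai and Ishii [2]. The earlier, linear surplus algorithm [3] needs a gain bound that depends on the whole graph. The algorithm of [2] avoids this requirement through a switching rule that keeps all surpluses nonnegative. The same mechanism has been used for resource allocation [7].

However, [1] gives no bound on the length of the inner loop. In [2], the convergence speed is left for future research, and a simulation shows the switching costing a factor of about two. The convergence-time bounds in [8] concern a different, quantized surplus algorithm. The $\Omega(N^2)$ bound in [9] concerns smooth algorithms with one state variable per agent, on a worst-case graph. It does not cover the present iteration, and it says nothing about well-connected networks.

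This paper proves lower bounds that apply to each network individually. The contributions are as follows.

1. On every strongly connected digraph, halving the error takes $\Omega(\sqrt{N/\varepsilon})$ rounds in the worst case, however the gains are chosen below $\varepsilon$. The bound is sharp for state-dependent gains (Theorem 1 and Proposition 1).
2. For small constant gains and bounded imbalance, the halving time is $\Theta(H+1/\varepsilon)$ (Theorem 2).
3. For a common symmetric positive semidefinite weight matrix and a common gain $\varepsilon\le1/4$, one scalar equation gives the exact worst-case convergence factor over all switching patterns (Theorem 3).

Hitting times are familiar from quantized consensus [10], where they describe the motion of discrete tokens. Here they enter because a hitting-time profile is almost stationary under the switching rule. The upper bound in Theorem 3 uses an exponentially weighted frequency-domain argument, as in [12], together with the idea of copositive multipliers for rectifiers [13].

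Section II formulates the problem. Section III proves the general lower bound. Section IV gives the two-sided results and their consequence for ADMM. Section V presents examples, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Inequalities between vectors or matrices and the positive part $[\cdot]_+$ are entrywise. The symbol $\succeq$ denotes the semidefinite order. For $x\in\mathbb R^N$, $\bar x$ is the mean of the entries and $\min x$ is the smallest entry. The unit vectors are $e_v$, and $J=\mathbf 1\mathbf 1^{\mathrm T}$.

### A. Graph Theory and Hitting Times

Let $\mathcal G$ be a strongly connected digraph with $N\ge2$ nodes. Let $W$ be row stochastic and $S$ column stochastic. For $i\ne j$, their $(i,j)$ entries are positive exactly when $j$ is an in-neighbour of $i$. Put $L=I-W$. Let $\omega$ and $\pi$ be the probability vectors with $\omega^{\mathrm T}W=\omega^{\mathrm T}$ and $S\pi=\pi$.

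For the Markov chain $W$, let $H_{iv}$ be the expected time to reach $v$ from $i$, with $H_{vv}=0$. Define

$$\eta_v=[H_{1v},\dots,H_{Nv}]^{\mathrm T},\quad H_v=\bar\eta_v,\quad H_{\rm av}=\frac1N\sum_vH_v,\quad H=\max_{i,v}H_{iv}.$$

If $W$ is symmetric, let $\phi_2,\dots,\phi_N$ be an orthonormal eigenbasis of $\mathbf 1^\perp$. Denote the eigenvalues by $w_j$, and put $l_j=1-w_j>0$. The following facts are standard [11, Chs. 2–3].

**Lemma 1.**

*(a) $L\eta_v\le\mathbf 1$ and $H_{\rm av}\ge(N-1)/2$.*

*(b) If $\max\omega\le\beta\min\omega$, then $H\le2\beta\max_vH_v$. Moreover, for every $y$ and $r=[Ly]_+$,*

$$\max y-\min y\le2\beta H\bar r. \tag{1}$$

*(c) If $W$ is symmetric, then $H_v=N\sum_{j\ge2}\phi_j(v)^2/l_j$.*

*Proof.* (a) Conditioning on the first step gives $(L\eta_v)_i=1$ for $i\ne v$, and clearly $(L\eta_v)_v\le0$. Along any sample path, the $N$ hitting times are distinct nonnegative integers. Their sum is therefore at least $N(N-1)/2$.

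(b) By the random target lemma, $\sum_j\omega_jH_{ij}$ does not depend on $i$. It thus equals $\sum_{i,j}\omega_i\omega_jH_{ij}$, which is at most $\beta\max_vH_v$ because $\omega_i\le\beta/N$. Averaging $H_{iv}\le H_{ij}+H_{jv}$ with weights $\omega_j$ gives the first claim.

Let $G_{ij}$ be the expected number of visits to $j$ before hitting $v$, starting from $i$. Then $y_i-y_v=\sum_{j\ne v}G_{ij}(Ly)_j$. The commute-time identity gives $0\le G_{ij}\le G_{jj}=\omega_j(H_{jv}+H_{vj})\le2\beta H/N$, and (1) follows.

(c) This is the spectral formula for the mean hitting time from stationarity. □

### B. The Inner Loop of Surplus-Based ADMM

Algorithm 1 of [1] addresses the minimization of $\sum_if_i(x_i)$ subject to $x_i\in\chi_i$ and $\sum_iA_ix_i=\sum_ib_i$. After each primal update, it chooses surpluses $s_{i,0}\ge1$, sets $y_{i,0}=A_ix_i-b_i-s_{i,0}$, and runs the algorithm of [2]. In that algorithm, an agent applies its consensus correction only when the correction is nonpositive. With this rule for $\mathcal L(k)$, iteration (15) of [1] reads

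$$r_k=[Ly_k]_+,\qquad y_{k+1}=y_k-r_k+Es_k,\qquad s_{k+1}=(S-E)s_k+r_k, \tag{2}$$

where $E=\mathrm{diag}\{\varepsilon_1,\dots,\varepsilon_N\}$ contains the gains. Put $\bar h=\bar y_0+\bar s_0$ and define the error

$$V_k=\bar h-\min y_k.$$

**Lemma 2** (cf. [2])**.** *Suppose $0\le\varepsilon_i\le S_{ii}$ and $s_0\ge0$. Then $s_k\ge0$, $\bar y_k+\bar s_k=\bar h$, and*

$$0\le V_{k+1}\le V_k-\min(Es_k). \tag{3}$$

*This remains true if the gains change from round to round.*

*Proof.* The claims follow from $S-E\ge0$ and the identities

$$y_k-r_k=\min\{y_k,Wy_k\},\qquad y_{k+1}+s_{k+1}=y_k+Ss_k, \tag{4}$$

where the minimum is entrywise. □

For a tolerance $\sigma$, the loop in [1] must reach a round $K$ at which

$$\max y_K-\min y_K\le\sigma/2,\qquad s_K\le(\sigma/2)\mathbf 1. \tag{5}$$

Since $V_K=\bar s_K+\bar y_K-\min y_K$, condition (5) implies $V_K\le\sigma$. Conversely, it holds once $V_K\le\sigma/(2N)$.

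### C. Problem Formulation

The *halving time* $T$ is the least $K$ such that $V_K\le V_0/2$ for all $y_0$ and all $s_0\ge0$. Let $T_0\le T$ be the same quantity restricted to $s_0=0$. Lower bounds on $T_0$ thus do not rely on a poor choice of the initial surplus. The *worst-case convergence factor* is

$$\rho=\sup_{y_0,\ s_0\ge0}\ \limsup_{k\to\infty}V_k^{1/k}.$$

Write $\varepsilon=\max_i\varepsilon_i$. The *imbalance* is

$$\beta=\max\Big\{\frac{\max\omega}{\min\omega},\ \frac{\max\pi}{\min\pi},\ \frac{\varepsilon}{\min_i\varepsilon_i}\Big\}.$$

It equals one for doubly stochastic weights and equal gains. The *mixing time* $\tau$ is the least positive integer with $S^\tau\ge\frac12\pi\mathbf 1^{\mathrm T}$.

**Assumption 1.** *The matrices $W$ and $S$ are as in Section II-A, and $0<\varepsilon_i\le S_{ii}$ for all $i$.*

The next two assumptions are alternatives, and each is used only where it is stated.

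**Assumption 2.** *$\varepsilon_i\le S_{ii}/(2\tau)$ for all $i$.*

**Assumption 3.** *$W=S$ is symmetric and positive semidefinite, and $E=\varepsilon I$ with $\varepsilon\le1/4$.*

## III. A LOWER BOUND FOR ALL WEIGHTS AND GAINS

### A. Test Trajectories

An agent can raise its estimate only by absorbing surplus. The profile $\eta_v$ places agent $v$ at distance $H_v$ below the average, yet it makes each agent release at most one unit of surplus.

**Lemma 3.** *Start (2) from $y_0=\eta_v$, $s_0=0$, and put $d_k=y_k-\eta_v$. Then $\bar d_k\le0$ and*

$$\min d_{k+1}\ge\min d_k-1+\min(Es_k). \tag{6}$$

*In particular, $d_k\ge-k\mathbf 1$. If $V_K\le V_0/2$ and $u=\sum_{k<K}s_k$, then*

$$H_v/2\le y_{v,K}\le\varepsilon_vu_v. \tag{7}$$

*Proof.* Conservation gives $\bar d_k=-\bar s_k\le0$. By (4),

$$d_{k+1}=\min\{d_k,\ Wd_k-L\eta_v\}+Es_k,$$

so Lemma 1(a) yields (6). Since $\bar h=V_0=H_v$, halving requires $\min y_K\ge H_v/2$. Finally, $y_{v,0}=0$ and $y_{v,k+1}\le y_{v,k}+\varepsilon_vs_{v,k}$. □

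### B. The Bound and Its Sharpness

**Theorem 1.** *Under Assumption 1,*

$$T_0\ge\sqrt{\frac{H_{\rm av}}{2\varepsilon}}\ge\frac12\sqrt{\frac{N-1}{\varepsilon}},\qquad T_0\ge\frac1{4\varepsilon}. \tag{8}$$

*Both bounds also hold if, in each round, an arbitrary rule selects the gain of each agent $i$ from $[0,\min\{\varepsilon,S_{ii}\}]$.*

*Proof.* Let $K=T_0$, which may be assumed finite. The proof of Lemma 3 covers varying gains, with $\varepsilon$ in place of $\varepsilon_v$ in (7).

Fix $v$ and put $p_k=d_k+s_k+K\mathbf 1$. For $k<K$, Lemma 3 and (4) give

$$p_k-s_k\ge0,\qquad p_{k+1}=(p_k-s_k)+Ss_k.$$

Let $q_n=\sum_{j<n}(S^{\mathrm T})^je_v$. Then $q_0=0$ and $q_{n+1}=e_v+S^{\mathrm T}q_n\ge q_n$. Hence

$$q_n^{\mathrm T}p_{k+1}\le q_{n+1}^{\mathrm T}(p_k-s_k)+(q_{n+1}-e_v)^{\mathrm T}s_k=q_{n+1}^{\mathrm T}p_k-s_{v,k}.$$

Taking $n=K-k-1$ and summing over $k<K$ gives $u_v\le q_K^{\mathrm T}p_0$. Since $p_0=K\mathbf 1$, (7) yields

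$$\frac{H_v}2\le\varepsilon K\sum_{j<K}(S^j\mathbf 1)_v.$$

This inequality no longer involves the trajectory, so it can be summed over $v$. Because $\mathbf 1^{\mathrm T}S^j\mathbf 1=N$, the result is $H_{\rm av}\le2\varepsilon K^2$.

For the last bound, take $y_0=e_1$ and $s_0=0$. Then $y_k\ge0$ and $\mathbf 1^{\mathrm T}s_k\le1$, so $\sum_{i\ne1}y_{i,K}\le\varepsilon K$. Halving requires this sum to be at least $(N-1)/(2N)\ge1/4$. □

The next construction uses global information. Its purpose is to show that (8) cannot be improved in the generality of Theorem 1.

**Proposition 1.** *Let $W=S=\frac12(I+J/N)$ and $0<\varepsilon\le1/2$. There is a state-dependent rule with gains in $[0,\varepsilon]$ for which $T=O(\sqrt{N/\varepsilon}+1/\varepsilon)$.*

*Proof.* Normalize $\min y_0=0$ and $\bar h=1$. Call agent $i$ *low* in round $k$ if $y_{i,k}<1/2$. Choose the gains so that a low agent absorbs $\min\{\varepsilon s_{i,k},1/16\}$ and the other agents absorb nothing.

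Suppose $\min y_K<1/4$. Then a low agent exists in every round up to $K$. Moreover,

$$\mathbf 1^{\mathrm T}r_k=\tfrac12\sum_i[y_{i,k}-\bar y_k]_+=\tfrac12\sum_i[\bar y_k-y_{i,k}]_+.$$

If $\bar s_k\le1/4$, each low agent contributes at least $1/8$ to the right-hand side, so $\bar s_{k+1}\ge\bar s_k+1/(16N)$. Otherwise $\bar s_{k+1}\ge3/16$. Thus $\bar s_k\ge\min\{k,N\}/(16N)$ for $k\le K$. Also, $s_{k+1}\ge\frac12\bar s_k\mathbf 1$.

An agent that is not low has value at least $1/4$ in the next round, so it does not attain the next minimum. Therefore, for $k\le K-2$,

$$\min y_{k+2}\ge\min y_{k+1}+\frac{\varepsilon\min\{k,N\}}{32N}.$$

It follows that $\varepsilon\sum_{k\le K-2}\min\{k,N\}<8N$. So the error falls by a factor $3/4$ within $O(\sqrt{N/\varepsilon}+1/\varepsilon)$ rounds. Three such phases halve it. □

## IV. CONVERGENCE ANALYSIS

From now on the gains are constant, as in [1].

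### A. Digraphs with Small Gains

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\frac1{56\beta^3}\Big(H+\frac1\varepsilon\Big)\le T_0\le T\le32\beta^3\Big(H+\frac1\varepsilon\Big).$$

*Proof.* Assumption 2 gives $\tau\le1/(2\varepsilon)$ and $S-E\ge(1-\frac1{2\tau})S$. By Bernoulli's inequality, $(S-E)^\tau\ge\frac14\pi\mathbf 1^{\mathrm T}$. Put $a=\min(E\pi)$, so that $a\ge\varepsilon/(\beta^2N)$. Since $s_{k+\tau}\ge(S-E)^\tau s_k$, every trajectory satisfies

$$\min(Es_{k+\tau})\ge\frac a4\mathbf 1^{\mathrm T}s_k. \tag{9}$$

*Upper bound.* Let $K=\lceil4\beta^2(1/\varepsilon+4\beta H)\rceil$ and $Q=\varepsilon\sum_{k<2K}\bar s_k$. From (3) and (9),

$$V_0-V_{2K+\tau}\ge Q/(4\beta^2). \tag{10}$$

By (2), $\bar s_{k+1}\ge(1-\varepsilon)\bar s_k+\bar r_k$. As $K\ge1/\varepsilon$, this implies $\varepsilon\sum_{k=K}^{2K-1}\bar s_k\ge\bar s_K/2$. Summing the same recursion over $k<K$ gives

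$$\sum_{k<K}\bar r_k\le\bar s_K+\varepsilon\sum_{k<K}\bar s_k\le2Q.$$

By (1), $V_k\le\bar s_k+2\beta H\bar r_k$. Since $V_k$ is nonincreasing,

$$KV_{2K+\tau}\le\sum_{k<K}V_k\le Q(1/\varepsilon+4\beta H).$$

Thus $V_{2K+\tau}\le Q/(4\beta^2)$, and (10) gives $V_{2K+\tau}\le V_0/2$. Finally, $2K+\tau\le32\beta^3(H+1/\varepsilon)$.

*Lower bound.* Now let $K=T_0$, and consider the trajectory of Lemma 3 for any $v$. By (8), $1/\varepsilon\le4K$, so $\tau\le2K$. Summing (6) and using (9) gives

$$0\ge\min d_{K+\tau}\ge-(K+\tau)+\frac a4\mathbf 1^{\mathrm T}u.$$

Hence $\mathbf 1^{\mathrm T}u\le12K/a$.

It remains to show that $u$ cannot concentrate at $v$. By (4), $(I-S)u=-(d_K+s_K)\le K\mathbf 1\le K\pi/\min\pi$. Iterating gives

$$u\le S^\tau u+\frac{\tau K}{\min\pi}\,\pi.$$

Let $m=\max_iu_i/\pi_i$. The matrix $S^\tau-\frac12\pi\mathbf 1^{\mathrm T}$ is nonnegative and maps $\pi$ to $\pi/2$. So $S^\tau u\le\frac12(\mathbf 1^{\mathrm T}u+m)\pi$, and therefore $m\le\mathbf 1^{\mathrm T}u+2\tau K/\min\pi$. By (7),

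$$\frac{H_v}2\le\varepsilon_v\pi_vm\le12\beta^2K+\beta K\le13\beta^2K.$$

Lemma 1(b) gives $H\le52\beta^3K$. Adding $1/\varepsilon\le4K$ completes the proof. □

### B. The Exact Convergence Factor for Symmetric Weights

Under Assumption 3, the gain need not be small relative to $1/\tau$. Define

$$D_j(z)=(z-w_j)^2-\varepsilon(1-z),\qquad \psi_j(z)=\frac{l_j(z-w_j)}{D_j(z)},$$

$$F(z)=\sum_{j\ge2}\psi_j(z)\phi_j\phi_j^{\mathrm T},\qquad\Phi(z)=\max_vF(z)_{vv},$$

and

$$\kappa_j=\frac1{l_j}+\frac{\varepsilon}{l_j^2},\qquad\Lambda=N\max_v\sum_{j\ge2}\kappa_j\phi_j(v)^2.$$

By Lemma 1, $\Lambda\ge\max_vH_v\ge H/2$.

**Lemma 4.** *Under Assumptions 1 and 3, the roots of all $D_j$ are real and lie in $(\varepsilon-1,1)$. Let $z^*$ be the largest of them.*

*(a) $\Phi$ is strictly decreasing on $(z^*,1]$, and there is a unique $\mu\in(z^*,1)$ with $\Phi(\mu)=1$.*

*(b) For $z\in(z^*,1]$, every entry of $I-F(z)$ is at least $1-\Phi(z)$.*

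*(c) If $\theta>\max\{z^*,1-\varepsilon\}$ and $|z|=\theta$, then $\mathrm{Re}\,\psi_j(z)\le\psi_j(\theta)$.*

*Proof.* One has $D_j(w_j)<0<D_j(1)$ and $D_j(\varepsilon-1)\ge2(1-\varepsilon)^2-1>0$. So the roots satisfy $\varepsilon-1<z_j^-<w_j<z_j^+<1$. This interlacing gives

$$\psi_j(z)=\frac{c_j^+}{z-z_j^+}+\frac{c_j^-}{z-z_j^-},\qquad c_j^\pm>0. \tag{11}$$

Also $\psi_j(1)=1$, so $F(1)=I-J/N$. Thus $\Phi$ decreases continuously and strictly from $+\infty$ to $1-1/N$, which proves (a).

For $z\in(z^*,1]$, (11) gives $F(z)-F(1)\succeq0$. Each entry of a positive semidefinite matrix is at most its largest diagonal entry, which here is $\Phi(z)-1+1/N$. Since $I-F(z)=J/N-(F(z)-F(1))$, (b) follows.

For real $p$ with $|p|<\theta$, the map $z\mapsto1/(z-p)$ sends the circle $|z|=\theta$ onto the circle with diameter $[-1/(\theta+p),\,1/(\theta-p)]$. Together with (11), this proves (c). □

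**Theorem 3.** *Under Assumptions 1 and 3:*

*(i) $\rho=\max\{1-\varepsilon,\mu\}$, and some trajectory satisfies $V_k=\rho^kV_0>0$ for all $k$.*

*(ii) $\Lambda\le1/(1-\mu)\le3\Lambda$.*

*(iii) $T_0\ge\frac16\max_vH_v\ge\frac1{12}\max\{H,N-1\}$.*

*Proof.* *Lower bound in (i).* The state $(y,s)=(-\mathbf 1,\mathbf 1)$ is multiplied by $1-\varepsilon$ in each round. Suppose now that $\mu>1-\varepsilon$. Choose $v$ with $F(\mu)_{vv}=1$ and set

$$r=(I-F(\mu))e_v,\qquad s=\big(\mu I-(W-\varepsilon I)\big)^{-1}r,\qquad y=\frac{r-\varepsilon s}{1-\mu}.$$

By Lemma 4(b), $r\ge0$. Moreover, $r_v=0$ and $\mathbf 1^{\mathrm T}r=1$. The matrix $W-\varepsilon I$ is nonnegative with row sums $1-\varepsilon<\mu$, so $s\ge0$ and $s\ne0$. The identity

$$\psi_j(z)-1=\frac{(1-z)(z-w_j+\varepsilon)}{D_j(z)} \tag{12}$$

gives $\phi_j^{\mathrm T}y=-(\mu-w_j)\phi_j(v)/D_j(\mu)$. Hence $Ly=-F(\mu)e_v=r-e_v$, and so $[Ly]_+=r$. Substitution in (2) shows that $(y,s)$ is mapped to $\mu(y,s)$. The iteration is positively homogeneous, and conservation forces $\bar h=0$. Thus $V_k=\mu^kV_0$, with $V_0\ge\bar s>0$.

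*Upper bound in (i).* Fix any trajectory and any $\theta\in(\max\{1-\varepsilon,\mu\},1)$. Put $\nu_k=[-Ly_k]_+$. Then $r_k=Ly_k+\nu_k$ and

$$\nu_k\ge0,\qquad\nu_k^{\mathrm T}Ly_k=-\|\nu_k\|^2. \tag{13}$$

Iteration (2) becomes a linear system with input $\nu_k$:

$$y_{k+1}=Wy_k+\varepsilon s_k-\nu_k,\qquad s_{k+1}=Ly_k+(W-\varepsilon I)s_k+\nu_k. \tag{14}$$

Along $\phi_j$, its characteristic polynomial is $D_j$, and the transfer function from $\nu$ to $Ly$ is $-\psi_j$. Writing $F(z)=\sum_{n\ge1}F_nz^{-n}$, one obtains

$$Ly_k=g_k-\sum_{n=1}^kF_n\nu_{k-n},$$

where $g_k$ is the response to the initial state. All roots of the $D_j$ have modulus below $\theta$, so $\sum_k\theta^{-2k}\|g_k\|^2<\infty$.

Truncate the sequence $\theta^{-k}\nu_k$ after round $K$ and apply Parseval's identity along each $\phi_j$. By causality and Lemma 4(c),

$$\sum_{k\le K}\theta^{-2k}\nu_k^{\mathrm T}\sum_{n=1}^kF_n\nu_{k-n}\le\sum_{k\le K}\theta^{-2k}\nu_k^{\mathrm T}F(\theta)\nu_k.$$

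Combining this with (13) yields

$$\sum_{k\le K}\theta^{-2k}\nu_k^{\mathrm T}(I-F(\theta))\nu_k\le\sum_{k\le K}\theta^{-2k}\|\nu_k\|\,\|g_k\|.$$

Because $\nu_k\ge0$, Lemma 4(b) gives

$$\nu_k^{\mathrm T}(I-F(\theta))\nu_k\ge(1-\Phi(\theta))\|\nu_k\|^2,$$

where $1-\Phi(\theta)>0$. By the Cauchy–Schwarz inequality, $\sum_{k\le K}\theta^{-2k}\|\nu_k\|^2$ is bounded independently of $K$. Hence $\nu_k=O(\theta^k)$.

By (14), the component of $y_k$ in $\mathbf 1^\perp$ is $O(\theta^k)$, and so is $r_k$. Since $\bar s_{k+1}=(1-\varepsilon)\bar s_k+\bar r_k$ and $\theta>1-\varepsilon$, also $\bar s_k=O(\theta^k)$. Therefore $V_k=O(\theta^k)$, which proves (i).

*Proof of (ii).* With $z=1-\lambda$, identity (12) reads

$$\psi_j(1-\lambda)-1=\frac{\lambda(l_j-\lambda+\varepsilon)}{(l_j-\lambda)^2-\varepsilon\lambda}. \tag{15}$$

At $\lambda=1-\mu$, the denominator is positive and $0<l_j-\lambda\le l_j$. So (15) is at least $\lambda\kappa_j$. This gives $1=\Phi(\mu)\ge1-1/N+\lambda\Lambda/N$, that is, $1-\mu\le1/\Lambda$.

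Conversely, $\Lambda\ge\sum_j\kappa_j$. For $0\le\lambda\le1/(3\Lambda)$, the denominator in (15) is therefore at least $l_j^2(1-2\lambda\kappa_j)\ge l_j^2/3$. Hence $z^*<1-1/(3\Lambda)$, and (15) is at most $3\lambda\kappa_j$. It follows that $\Phi(1-1/(3\Lambda))\le1$, so $1-\mu\ge1/(3\Lambda)$.

*Proof of (iii).* Along the trajectory of Lemma 3, let $U_k=d_k^{\mathrm T}Ld_k+\varepsilon\|d_k+s_k\|^2$, so that $U_0=0$. Expanding with (2), and omitting the index $k$ on the right, gives

$$U_{k+1}-U_k=-2r^{\mathrm T}Ld+(\varepsilon s-r)^{\mathrm T}L(\varepsilon s-r)-2\varepsilon s^{\mathrm T}Ls+\varepsilon s^{\mathrm T}L^2s.$$

Here $r^{\mathrm T}Ld=\|r\|^2-r^{\mathrm T}L\eta_v\ge\|r\|^2-\mathbf 1^{\mathrm T}r$. Since $0\preceq L\preceq I$, the second term is at most $4\varepsilon^2s^{\mathrm T}Ls+\frac43\|r\|^2$. As $\varepsilon\le1/4$, the terms in $s$ have a nonpositive sum. Therefore

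$$U_{k+1}-U_k\le2\cdot\mathbf 1^{\mathrm T}r-\tfrac23\|r\|^2\le\tfrac32N.$$

Let $K=T_0$. By (7), $\bar d_K\le0$, the Cauchy–Schwarz inequality, and Lemma 1(c),

$$\frac{H_v^2}4\le(d_{v,K}-\bar d_K)^2\le\frac{H_v}N\,d_K^{\mathrm T}Ld_K\le\frac32KH_v.$$

Thus $K\ge H_v/6$ for every $v$, and Lemma 1 gives the remaining inequality. □

### C. Consequence for Surplus-Based ADMM

**Corollary 1.** *Fix a penalty $c>0$ and a first tolerance $\sigma_1>0$ in Algorithm 1 of [1]. The following holds with scalar variables, strongly convex quadratic costs, and interval constraints.*

*(a) Under Assumption 1, for every prescribed $s_0\ge\mathbf 1$ and every $K<T_0$, some instance has $V_K>V_0/2>\sigma_1$ in its first inner loop. In particular, (5) fails up to round $K$.*

*(b) Under Assumptions 1 and 3, some instance and some $s_0\ge\mathbf 1$ have $V_0=2$ and need at least $\ln(1/\sigma_1)/\ln(1/\rho)$ rounds to reach (5).*

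*Proof.* Given $\xi\in\mathbb R^N$, take $A_i=1$, $b_i=0$, and $f_i(x)=\frac c2(x-2\xi_i)^2$. Let $\chi_i$ be a compact interval with $0$ and $\xi_i$ in its interior. The initial multipliers and auxiliary variables of [1] are then zero, so the first primal update is $x_i=\xi_i$. The first inner loop thus starts from $(\xi-s_0,s_0)$.

For (a), choose a state $(y,0)$ with $V_K>V_0/2$, and take $\xi=My$. By homogeneity and continuity of (2), the claim holds for large $M$.

For (b), scale the trajectory of Theorem 3(i) to $V_0=1$ and add $(1-\varepsilon)^k(-\mathbf 1,\mathbf 1)$. This leaves $r_k$ unchanged. The sum is therefore a trajectory with $s_0\ge\mathbf 1$ and $V_k=\rho^k+(1-\varepsilon)^k$. □

## V. EXAMPLES

In this section $W=S=(I+P)/2$ with $P$ doubly stochastic, and all gains are equal. Push-sum then reduces to the linear iteration $x\mapsto Sx$, which halves $\bar x-\min x$ within $\tau$ rounds.

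**A directed network of bounded degree.** Let $P$ be the transition matrix of the binary de Bruijn digraph with $N=2^n$ nodes. Since $P^n=J/N$, the binomial expansion of $S^{2n}$ gives $\tau\le2n$. Push-sum therefore halves the error within $2\log_2N$ rounds. In contrast, Theorem 1 gives $T_0\ge\frac12\sqrt{N-1}$ for every admissible gain. For $\varepsilon\le1/(8n)$, Theorem 2 gives $T_0\ge(N-1)/112$.

**The complete graph.** Let $P=J/N$. The linear iteration has convergence factor $1/2$. All $w_j$ equal $1/2$, so $\mu$ solves $\psi_2(\mu)=N/(N-1)$. For fixed $\varepsilon\le1/4$, (15) gives

$$\rho=1-\frac{1+o(1)}{(2+4\varepsilon)N}\qquad(N\to\infty).$$

**Tori.** Let $P$ be the simple random walk on $\mathbb Z_n^d$, with $d$ fixed, $N=n^d$, and $\varepsilon\le1/4$. By symmetry, $\Lambda=\sum_j\kappa_j$. The $l_j$ are comparable to $\|k\|^2/n^2$, where $k$ ranges over the nonzero integer vectors in $(-n/2,n/2]^d$. Theorem 3 gives the following orders.

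| Dimension | $1/(1-\rho)$ for iteration (2) | Same quantity for the linear iteration |
|---|---|---|
| $1$ | $1/\varepsilon+N^2+\varepsilon N^4$ | $N^2$ |
| $2$ | $1/\varepsilon+N\log N+\varepsilon N^2$ | $N$ |
| $3$ | $1/\varepsilon+N+\varepsilon N^{4/3}$ | $N^{2/3}$ |
| $4$ | $1/\varepsilon+N+\varepsilon N\log N$ | $N^{1/2}$ |
| $d\ge5$ | $1/\varepsilon+N$ | $N^{2/d}$ |

## VI. CONCLUSIONS

No choice of fixed digraph, weights, or admissible gains gives the inner loop of surplus-based ADMM a worst-case halving time of $o(\sqrt N)$. For small constant gains and bounded imbalance, the halving time has been identified as $\Theta(H+1/\varepsilon)$. Under Assumption 3, the exact worst-case convergence factor has been obtained. These results concern the inner loop only and do not rely on the convergence analysis of the outer iteration in [1].

For constant gains outside Assumptions 2 and 3, only the bounds of Theorem 1 have been proved. Whether constant gains force $\Omega(N)$ rounds on every digraph is left open.

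## REFERENCES

[1] Q. Ji, G. Wen, and T. Yang, "Surplus-based ADMM for distributed constrained optimization over directed graphs," in *63rd IEEE Conference on Decision and Control (CDC)*, 2024.

[2] K. Cai and H. Ishii, "Average consensus on arbitrary strongly connected digraphs with time-varying topologies," *IEEE Transactions on Automatic Control*, vol. 59, no. 4, pp. 1066–1071, 2014; arXiv:1305.7182.

[3] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, no. 11, 2012.

[4] A. Falsone, I. Notarnicola, G. Notarstefano, and M. Prandini, "Tracking-ADMM for distributed constraint-coupled optimization," *Automatica*, vol. 117, 108962, 2020.

[5] V. Khatana and M. V. Salapaka, "DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs," *IEEE Transactions on Automatic Control*, vol. 68, no. 9, pp. 5365–5380, 2023.

[6] W. Jiang and T. Charalambous, "Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms," arXiv:2107.02019, 2021.

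[7] Y. Xu, T. Han, K. Cai, Z. Lin, G. Yan, and M. Fu, "A distributed algorithm for resource allocation over dynamic digraphs," *IEEE Transactions on Signal Processing*, vol. 65, no. 10, pp. 2600–2612, 2017.

[8] K. Cai and H. Ishii, "Convergence time analysis of quantized gossip consensus on digraphs," arXiv:1105.1668, 2011.

[9] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[10] T. Başar, S. R. Etesami, and A. Olshevsky, "Convergence time of quantized Metropolis consensus over time-varying networks," *IEEE Transactions on Automatic Control*, vol. 61, no. 12, 2016.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002, recompiled 2014.

[12] R. Boczar, L. Lessard, and B. Recht, "Exponential convergence bounds using integral quadratic constraints," in *54th IEEE Conference on Decision and Control (CDC)*, 2015.

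[13] Y. Ebihara, H. Waki, V. Magron, N. H. A. Mai, D. Peaucelle, and S. Tarbouriech, "Stability analysis of recurrent neural networks by IQC with copositive multipliers," in *60th IEEE Conference on Decision and Control (CDC)*, 2021.
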